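\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\dep}{{\sf dep}}
\newcommand{\dist}{{\sf dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\title{The Size of Local Models for Globally\\ Constrained Spanning Tree Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viana, Camp\^elo, Sau, and Silva expressed degree constraints on the spanning trees of a graph $G$ by means of dependencies between edges, and asked whether global constraints can be expressed too. Their models for degrees are local: a gadget hangs from each vertex, and dependencies act at bounded distance. We ask how large a local model of a global constraint has to be. For a bound on the number of leaves, the answer is given by
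\[
\Lambda(G)=\sum_{r\ge 0}\bigl(\gamma_r(G)-1\bigr),
\]
where $\gamma_r(G)$ is the least number of balls of radius $r$ that cover $G$. Adding $O(\Lambda(G))$ edges suffices on every connected graph. If $G$ has minimum degree at least three and bounded maximum degree, then for some value of the bound every local model has $\Omega(\Lambda(G))$ edges. We also show that certifying a majority on any connected network takes $\Theta(\Lambda(G))$ bits in total, which can exceed the bound given by cuts by a factor of order $\log\log n$. Finally, on the square grid with $n$ vertices, bounds on the number of leaves have local models of linear size, while a bound on the diameter can require size $\Theta(n\log n)$. No complexity hypothesis is used.
\end{abstract}

\section{Introduction}

Consider a graph $G$, a digraph $D$ on the set $E(G)$, and two functions $\ell,u:E(G)\to\mathbb{N}$. The in-neighbors of an edge $e$ in $D$ are its \emph{dependencies}. The \textsc{Generalized Dependency Constrained Spanning Tree} problem (\texttt{G-DCST}) asks for a spanning tree that contains, along with each of its edges $e$, between $\ell(e)$ and $u(e)$ dependencies of $e$. Viana, Camp\^elo, Sau, and Silva~\cite{VCSS} proposed it as a common model for locally constrained spanning tree problems. Their Question~1 is whether it also captures global constraints, and their two examples are bounds on the number of leaves and on the diameter.

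If dependencies may join arbitrary edges, the first example is easy to model. A gadget of~\cite[Section~5.3]{VCSS} provides, at each vertex, an edge that is chosen exactly when that vertex is a leaf, and one pendant edge can depend on all of these edges. However, the constraint of this pendant edge is itself global. The models of degree constraints in~\cite{VCSS} do more. Each gadget is attached at a single vertex, every dependency stays near that vertex, and the graph grows only by a constant factor. We call a model with the first two properties \emph{local}, and we investigate the following question: \emph{on a given graph, how large is the smallest local model of a global constraint?}

\paragraph{Our contribution.}
Let $G$ be a connected graph with $n\ge2$ vertices and $m$ edges. Let $\gamma_r=\gamma_r(G)$ be its distance-$r$ domination number, so that $\gamma_0=n$, and define
\[
\Lambda(G)=\sum_{r\ge0}(\gamma_r-1).
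\]
The \emph{size} of a model is the number of edges of its graph, and its \emph{range} bounds the distance at which dependencies act (cf.\ Section~\ref{sec:defs}). For every fixed range, we prove the following lower bounds.
\begin{enumerate}[(i)]
\item\label{N1} If $G$ has minimum degree at least three and bounded maximum degree, then there is a $\lambda$ such that every local model of the spanning trees with at least $\lambda$ leaves has size $\Omega(\Lambda(G))$. The same is true for ``at most'' and for ``exactly''.
\item\label{N2} If $G$ is the $N\times N$ grid, with $N$ divisible by $8$, then every local model of the spanning trees of diameter at most $3N$ has size $\Omega(n\log n)$.
\end{enumerate}
Both bounds are attained with range one, by constructions that apply to every connected graph.
\begin{enumerate}[(a)]
\item\label{P1} Any lower and upper bounds on the number of leaves have a local model of size $m+O(\Lambda(G))$.
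\item\label{P2} An upper bound $d\ge2$ on the diameter has a local model of size $O(m\log d)$.
\end{enumerate}

Together, \ref{N1} and~\ref{P1} form our main result. They determine the optimal size, up to a constant factor and for the hardest value of $\lambda$, on each individual graph covered by~\ref{N1}. For instance, on the torus $C_p\times C_q$ with $3\le p\le q$ it is $\Theta(pq+q\log q)$, and so it is linear exactly when $p=\Omega(\log q)$. Some condition on the degrees is needed in~\ref{N1}, since all spanning trees of a cycle have two leaves. As $\Lambda(G)=O(n)$ for square grids, results~\ref{N2} and~\ref{P1} also separate the two examples of~\cite{VCSS}.

Most of the work goes into~\ref{N1}. A local model gives a protocol in which the vertices certify a count by exchanging labels along the edges. Each distance scale forces some communication, but the same bits might serve several scales, so these bounds cannot simply be added. We show that, at every scale that matters, the graph contains many long and thin tubes. We then rebuild the protocol inside the tubes. The new protocol is cheaper by an amount proportional to the contribution of that scale, and it still counts accurately enough for all much larger scales. The savings can then be added.

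\paragraph{Related work.}
We are not aware of earlier work on the size of local models. The closest results concern the following three topics.

\paragraph{{\it Constrained spanning trees:}}
The model of~\cite{VCSS} extends the conflict and forcing constraints of~\cite{DPSW} and the dependency constraints of~\cite{VC}. These papers study the computational complexity of the resulting problems, as do the recent papers~\cite{B1,B2} on degree constraints.

\paragraph{{\it Local certification:}}
The chosen edges of a gadget play the role of a certificate in a proof labeling scheme~\cite{KKP} or a locally checkable proof~\cite{GS}. In that setting, counting along a spanning tree takes $O(\log n)$ bits per vertex, and logarithmic lower bounds are known for several global properties. Those bounds concern the largest certificate on the worst graph. Here the model may be tailored to $G$, we measure its total size, and the lower bound must hold on each graph. The distance labels behind~\ref{P2} are standard in this area, and~\ref{N2} is a fooling set argument~\cite{KN}.

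\paragraph{{\it Communication in networks:}}
The total communication needed on a fixed network is studied in~\cite{Tiwari,CRR,CR,AES}. A basic method there is to prove a two-party bound for each cut and to combine these bounds by packing cuts. This method cannot give our bound for counting (Theorem~\ref{thm:cuts}). For the different measure of computing rate in directed acyclic networks, cut bounds for sums were already known not to be tight~\cite{AFKZ}. The construction in~\ref{P1} uses the familiar idea of aggregating data in rounds over sparser and sparser sets of vertices; see, e.g.,~\cite{GE}.

\paragraph{Applications.}
Our bound on protocols needs no assumption on degrees. It shows that, when every vertex of a connected network $G$ holds one bit, the least total length of edge labels with which a majority can be certified is $\Theta(\Lambda(G))$ (Corollary~\ref{cor:majority}).

\paragraph{Organization.}
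Section~\ref{sec:defs} defines local models and protocols. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:cons} draws consequences for particular graphs and for networks, and Section~\ref{sec:conclusion} lists open questions.

\section{Definitions and notation}\label{sec:defs}

\paragraph{Graphs.}
Throughout, $G=(V,E)$ is simple and connected, with $n\ge2$ vertices and $m$ edges. We identify a spanning tree with its edge set, and call a vertex set \emph{connected} if it induces a connected subgraph. The \emph{ball} $B(v,r)$ consists of the vertices at distance at most $r$ from $v$, and the corresponding \emph{sphere} of those at distance exactly $r$. The set of edges with exactly one end in $S\subseteq V$ is $\partial S$, and $\partial v=\partial\{v\}$. For a real function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$. Logarithms are binary.

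\paragraph{Local models.}
In an instance $(G',D,\ell,u)$ of \texttt{G-DCST}, let $\dep(e)$ be the set of dependencies of $e$. A spanning tree $T'$ of $G'$ is \emph{feasible} if $\ell(e)\le|\dep(e)\cap T'|\le u(e)$ for every $e\in T'$.

Suppose that $G'$ is the union of $G$ and of pairwise disjoint connected graphs $G_v$, $v\in V$, where $G_v$ meets $G$ only in $v$. We call $G_v$ a \emph{gadget}. The \emph{site} of an edge of $G_v$ is $v$, and the site of an edge of $G$ is one of its ends, fixed arbitrarily. The instance is a \emph{local model of range $\rho$} for a family $\mathcal T$ of spanning trees of $G$ if
\begin{enumerate}
\item every arc of $D$ joins two edges whose sites are at distance at most $\rho$ in $G$, and
\item $\mathcal T=\{T'\cap E : T'\text{ is a feasible spanning tree of }G'\}$.
\end{enumerate}
Its \emph{size} is $|E(G')|$. A spanning tree of $G'$ is the union of a spanning tree of $G$ and one of each gadget. If the new edges get weight zero, then a local model also preserves the optimization problem.

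\paragraph{Protocols.}
Let $I\subseteq V$ be a set of \emph{terminals}, each holding a bit $z(v)$. A \emph{protocol} gives every edge $e$ a nonempty finite alphabet $\Sigma_e$. It also gives every vertex a rule for accepting or rejecting, which depends on the labels of its incident edges and on its bit, if it has one. The input $z$ is \emph{accepted} if some labeling makes all vertices accept. The \emph{cost} of $e$ is $c(e)=\log|\Sigma_e|$, and that of the protocol is $c(E)$. A \emph{counting protocol} accepts every input with exactly $\lfloor|I|/2\rfloor$ ones, and no input with fewer.

To \emph{send} an element of a set $A$ along a path means to add a coordinate with values in $A$ to the labels of the path, and to let the inner vertices check that the copies agree. This costs $\log|A|$ per edge.

We say that $I$ is \emph{$\beta$-spread} if every ball $B(v,s)$ without terminals satisfies $s\le\beta\log|B(v,s)|$. In particular, $V$ is $1$-spread.

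\paragraph{Covering by balls.}
Recall that $\gamma_r$ is the least number of balls of radius $r$ that cover $V$. For an integer $i\ge0$, let
\[
\mu(i)=2^i(\gamma_{2^i}-1).
\]
A \emph{level} is a number $k\in\{1,2,4,8,\dots\}$, and sums over $k$ run over all levels.

\begin{lemma}\label{lem:cover}
For every $r\ge1$, some subtree of $G$ with at most $3r(\gamma_r-1)$ edges is within distance $r$ of every vertex. Moreover, $\mu(i)\le 6n$ for all $i$, and
\[
\Lambda(G)=\Theta\Bigl(n+\sum_k k\,\mu(k)\Bigr).
\]
\end{lemma}

\begin{proof}
Take the centers of an optimal cover, and join two of them when they are at distance at most $2r+1$. The resulting graph is connected because $G$ is. Replacing the edges of one of its spanning trees by shortest paths gives a connected subgraph, and any spanning tree $F$ of that subgraph is as required.

Let $R\ge 2r$. As in~\cite{MM}, root $F$, classify its other vertices by their depth modulo $R-r+1$, and select the root and the smallest class. Every vertex of $G$ is within distance $R$ of a selected vertex, so $R(\gamma_R-1)\le6r(\gamma_r-1)$. Hence $\mu(j)\le6\mu(i)$ whenever $j\ge i$, and $\mu(0)\le n$. Grouping the radii between consecutive powers of two gives $\Lambda(G)=\Theta(n+\sum_i\mu(i))$. Grouping the indices $i$ in the same way gives the formula.
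\end{proof}

\section{Lower bounds}\label{sec:lower}

We first find tubes in an arbitrary graph (Section~\ref{sec:tubes}), and then use them to bound the cost of counting protocols (Section~\ref{sec:compress}). Results~\ref{N1} and~\ref{N2} are proved in Sections~\ref{sec:leaves} and~\ref{sec:diam}.

\subsection{Finding tubes}\label{sec:tubes}

A \emph{tube of length $L$ and width $s$} is a connected set $U$, partitioned into nonempty \emph{layers} $U_0,\dots,U_L$, with the following properties.
\begin{itemize}
\item An edge inside $U$ joins equal or consecutive layers, and only vertices of $U_0\cup U_L$ have neighbors outside $U$.
\item There are $a\in U_0$ and $b\in U_L$ such that $\dist(a,b)\le L$, $U_0\subseteq B(a,s)$, and $U_L\subseteq B(b,s)$.
\end{itemize}
Distances are always measured in $G$. The constants hidden in the next lemma are absolute.

\begin{lemma}\label{lem:tubes}
Let $k$ be a sufficiently large level with $\mu(k/2)\le4\mu(k)$, and let $w:V\to[1,\infty)$ satisfy $w(V)\le k^2\mu(k)$. Then, for some $L$ with $2^{k/2}\le L\le2^k$, there are at least $\mu(k)/(16L)$ pairwise disjoint and nonadjacent tubes of length $L$ and width $L/k^3$, each of which satisfies
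\begin{equation}\label{eq:light}
w(U_0\cup U_L)=O(k^2)\qquad\text{and}\qquad w(U)=O(k^2L).
\end{equation}
\end{lemma}

\begin{proof}
Put $R=2^k$ and $r=2^{k/2}$. As $\mu(k)>0$, we have $\gamma_r\ge\gamma_R\ge2$. A maximal set of vertices at pairwise distance greater than $R$ has at least $\gamma_R$ elements; let $Z$ consist of $\gamma_R$ of them. Fix also a cover of $V$ by $\gamma_r$ balls of radius $r$, which we call \emph{small balls}. With $M=\gamma_RR/4$, we have
\[
\mu(k)\le4M\qquad\text{and}\qquad r\gamma_r\le2\mu(k/2)\le32M.
\]

Let $A=24\cdot96$, $J=32A^2$, and $s_i=4rk^{4i}$. Choose $i\in\{1,\dots,J\}$, $z\in Z$, and $t\in\{1,\dots,R/4\}$ uniformly and independently. Put $L=k^3s_i$ and consider the \emph{slab}
\[
\{v: t\le\dist(z,v)\le t+L\}.
\]
Its \emph{ends} are the spheres of radii $t$ and $t+L$ around $z$. For large $k$ we have $L\le R/12$, so the slab lies in $B(z,R/3)$. The balls $B(z,R/3)$, $z\in Z$, are more than $R/3$ apart, and a small ball meets at most one of them.

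Fix $i$ for the moment. A small ball meets a specified end for at most $3r$ of the $M$ pairs $(z,t)$, and it meets the slab for at most $2L$ pairs. Thus, in expectation, each end meets at most $96$ small balls and the slab meets at most $64L/r$. Similarly, the expected weight of each end is at most $4k^2$, and that of the slab is at most $8k^2L$. By Markov's inequality, with probability at least $3/4$ none of these six quantities exceeds $24$ times its bound.

Say that a sphere is \emph{bad for $i$} if it meets at most $A$ small balls and two of its vertices have their distance in $(s_i,s_{i+1}]$. The distances within a sphere that meets at most $A$ small balls lie in $A^2$ intervals of length $4r$. Hence a sphere is bad for at most $2A^2$ values of $i$. At most $2M$ spheres occur as ends, and for given $i$ each is an end of at most two slabs. Therefore an end of our slab is bad for $i$ with probability at most $8A^2/J=1/4$.

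It follows that we can fix $i$ so that at least $M/2$ slabs obey the six bounds and have no bad end. Keep those whose $t$ lies in the most frequent residue class modulo $L+2$. They are disjoint and nonadjacent, and there are at least $M/(4L)\ge\mu(k)/(16L)$ of them.

Consider one of these slabs. A shortest path from $z$ to another vertex of $Z$ crosses it from a vertex $a$ of the inner end to a vertex $b$ of the outer end. Let $U$ be the component of the slab containing this segment, with layers given by the distance from $z$. Since $U$ is connected and is covered by $O(L/r)$ small balls, any two of its vertices are at distance $O(L)$, which is at most $kL=s_{i+1}$. The ends meet at most $A$ small balls and are not bad, so $U_0\subseteq B(a,s_i)$ and $U_L\subseteq B(b,s_i)$. Thus $U$ is a tube of width $s_i=L/k^3$, and~\eqref{eq:light} follows from the bounds on the weights.
\end{proof}

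\subsection{Compressing a protocol}\label{sec:compress}

Our modifications will move the inputs around, so we need a more flexible notion of protocol. A \emph{scheme} has edge alphabets and costs as before. At each vertex it lists the allowed pairs consisting of a labeling of the incident edges and a real \emph{charge}. A \emph{run} is a labeling of all edges, together with charges $q:V\to\mathbb R$, that is allowed at every vertex. We require that
\[
q(V)\ge0\quad\text{for every run.}
\]

\begin{lemma}\label{lem:splice}
If two runs of total charge zero have the same labels on $\partial S$, then they give $S$ the same total charge.
\end{lemma}

\begin{proof}
Using one run on $S$ and the other on $V\setminus S$ yields a run. The total charges of the two runs obtained in this way are the difference in question and its negative, and both are nonnegative.
\end{proof}

A \emph{demand of amplitude $\alpha$} is a function $x:V\to[-\alpha,\alpha]$ that vanishes outside $I$ and has $x(V)=0$. Given $\eta:E\to\mathbb R_{\ge0}$, a run with charges $q$ \emph{follows} $x$ if
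\[
|q(S)-x(S)|\le\eta(\partial S)\qquad\text{for all }S\subseteq V.
\]
Such a run has total charge zero. A scheme is \emph{$K$-accurate} if, for some $\eta$ with $\eta(E)\le Kn$, every demand of amplitude $1/K$ is followed by a run. This property becomes weaker as $K$ grows.

\begin{lemma}\label{lem:base}
Every counting protocol yields a $3$-accurate scheme of the same cost.
\end{lemma}

\begin{proof}
If $|I|\le1$, the only demand is zero and we let all charges be zero. Otherwise, let $\theta=\lfloor|I|/2\rfloor/|I|\in[1/3,1/2]$. Each terminal chooses its bit and takes the charge $z(v)-\theta$, and the other vertices take charge zero. Then $q(V)\ge0$ in every run.

Let $\eta$ be $2$ on a spanning tree and $0$ elsewhere. List the terminals $v_1,v_2,\dots$ in the order in which they are first met by a walk that traverses each edge of this tree twice. Given a demand $x$ of amplitude $1/3$, put $s_i=\sum_{j\le i}(x(v_j)+\theta)$ and $z(v_i)=\lfloor s_i\rfloor-\lfloor s_{i-1}\rfloor\in\{0,1\}$. This input has $\lfloor|I|/2\rfloor$ ones, so it gives a run. The difference $q(v_i)-x(v_i)$ is the fractional part of $s_{i-1}$ minus that of $s_i$, and both $s_0$ and $s_{|I|}$ are integers. Hence $|q(S)-x(S)|$ is at most the number of pairs $v_i,v_{i+1}$ separated by $S$, which is at most $\eta(\partial S)$.
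\end{proof}

The next lemma is the main step. It gives up accuracy in exchange for a lower cost.

\begin{lemma}\label{lem:compress}
Let $I$ be $\beta$-spread, and let $k$ be a level that is sufficiently large in terms of $\beta$. Suppose that there is a $2^{k/16}$-accurate scheme of cost $C$, and that
\[
\mu(k/2)\le4\mu(k)\qquad\text{and}\qquad 3n+2C\le k^2\mu(k).
\]
Then there is a $2^{3k}$-accurate scheme of cost at most $C-k\mu(k)/256$.
\end{lemma}

\begin{proof}
Put $K=2^{k/16}$, and let $\eta$ be as in the definition of accuracy. Call a run \emph{honest} if it follows some demand of amplitude $1/K$. Apply Lemma~\ref{lem:tubes} to
\[
w(v)=1+c(\partial v)+\eta(\partial v)/K,
\]
whose sum is at most $3n+2C$. The first three steps below are carried out for each of the resulting tubes $U$, always with respect to the given scheme. By~\eqref{eq:light},
\[
c(\partial U)=O(k^2),\qquad \eta(\partial U)=O(k^2K),\qquad |U|\le2^{2k}.
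\]

\emph{Step 1: choosing sections.}
For $1\le t\le L$, let $E_t$ be the set of edges between $U_{t-1}$ and $U_t$. Let $\bar c=O(k^2)$ be the average of $c(E_t)$. At least $L/(\bar c+1)=\Omega(L/k^2)$ indices $t$ have $c(E_t)\le\bar c+1$, while only $O(L/k^3)$ have $\eta(E_t)>k^5K$. Hence we can greedily choose $h=k^2$ indices $t_1<\dots<t_h$, at distance at least $L/k^5$ from each other and from $0$ and $L$, such that the sets $F_i=E_{t_i}$ satisfy
\[
c(F_i)\le\bar c+1\qquad\text{and}\qquad\eta(F_i)\le k^5K.
\]
Let $S_i=U_0\cup\dots\cup U_{t_i-1}$, and note that $\partial S_i\subseteq F_i\cup\partial U$.

The sets $F_i$ divide $U$ into $h+1$ \emph{pieces}, each with at least $L/k^5$ layers. Any $2k^2+1$ consecutive layers contain a ball of radius $k^2$. This ball has at most $2^{2k}$ vertices and $k^2>2\beta k$, so it contains a terminal. Therefore every piece has at least $L/k^8$ terminals.

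\emph{Step 2: choosing a demand.}
Let $\sigma$ be a labeling of $\partial U$. A \emph{witness} for $\sigma$ is a pair $(i,\pi)$ such that some honest run has the labels $\sigma$ on $\partial U$ and the labels $\pi$ on $F_i$. Put $P=2^{k/4}$, and call $\sigma$ \emph{rich} if it has at least $\sqrt P$ witnesses.

The \emph{reading} of an honest run is the vector in $\mathbb Z^h$ whose $i$-th entry is $q(S_i)/(k^6K)$ rounded to the nearest integer. By Lemma~\ref{lem:splice}, this entry is determined by the labels on $\partial U$ and $F_i$. So the honest runs whose labeling of $\partial U$ is not rich have, in total, at most
\[
2^{c(\partial U)}P^{h/2}=2^{O(k^2)}P^{h/2}<P^h
\]
readings, where we used $P^{h/2}=2^{k^3/8}$. Fix a vector $p\in\{0,\dots,P-1\}^h$ that is not among them. Thus \emph{every honest run with reading $p$ has a rich labeling on $\partial U$.}

Let $y_U$ be the demand supported on the terminals of $U$ that is constant on the terminals of each piece and satisfies $y_U(S_i)=p_ik^6K$ for all $i$. Its absolute values are at most
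\[
\frac{Pk^6K}{L/k^8}\le k^{14}\,2^{-3k/16}\le\frac1{2K}.
\]
If $x$ is a demand of amplitude $2^{-3k}$, then $x+\sum_Uy_U$ has amplitude $1/K$, so some run follows it. In each tube this run satisfies
\begin{equation}\label{eq:reading}
|q(S_i)-p_ik^6K|\le\eta(\partial S_i)+|x(S_i)|\le k^5K+O(k^2K)+1<k^6K/2.
\end{equation}
Its reading is therefore $p$, and its labeling of $\partial U$ is rich.

\emph{Step 3: choosing few witnesses.}
Let $N\le h2^{\bar c+1}$ be the number of all pairs $(i,\pi)$. Rich labelings exist by Step~2, so $N\ge\sqrt P$. A sample of $j$ independent uniform pairs misses all witnesses of a given rich labeling with probability at most $\exp(-j\sqrt P/N)$. There are $2^{O(k^2)}$ labelings of $\partial U$. Hence some set $H_U$ of $O(k^2N/\sqrt P)$ pairs contains a witness for every rich labeling, and
\begin{equation}\label{eq:hit}
\log|H_U|\le\bar c-k/8+O(\log k).
\end{equation}

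\emph{Step 4: the new scheme.}
In every tube $U$, discard the old labels of the edges inside $U$. Send the label of each edge of $\partial U$ from its end in $U_0$ to $a$, or from its end in $U_L$ to $b$, and send a pair $(i,\pi)\in H_U$ from $a$ to $b$. We use shortest paths of $G$; these may cross other tubes, since each message has its own coordinate.

The vertex $a$ now knows a labeling of $\partial S_i$. It may take a given charge if this labeling extends to labels and charges on $S_i$ that the old scheme allows and whose total is the given charge. The vertex $b$ does the same for $U\setminus S_i$. All other vertices of $U$ have charge zero and only pass on messages. Vertices outside the tubes keep their old rules. Every new run expands to an old run with the same total charge, so we have defined a scheme.

In each tube, discarding the labels saves at least $L\bar c$. Sending the labels of $\partial U$ costs at most $(L/k^3)\,c(\partial U)\le L$, and sending the pair costs at most $L\log|H_U|$. By~\eqref{eq:hit}, the net saving is at least $Lk/16$ per tube, and hence at least $k\mu(k)/256$ in total.

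\emph{Step 5: accuracy.}
Let $x$ be a demand of amplitude $2^{-3k}$, put $y=\sum_Uy_U$, and take an old run with charges $q$ that follows $x+y$. By~\eqref{eq:reading}, its labeling of each $\partial U$ is rich. Choose a witness for it in $H_U$, and an honest run with charges $q_U$ that exhibits this witness. Letting $a$ and $b$ use the latter run inside $U$, for every $U$, we obtain a new run with charges $q'$. Lemma~\ref{lem:splice} gives $q'(U)=q_U(U)=q(U)$.

The function $f=q'-q+y$ thus vanishes outside the tubes and sums to zero on each of them. In an honest run, the charge of $v$ has absolute value at most $1+\eta(\partial v)\le Kw(v)$. Consequently,
\[
\sum_{v\in U}|f(v)|\le3Kw(U)\le2^{2k}.
\]
Obtain $\eta'$ from $\eta$ by adding $2^{2k}$ on the edges of a spanning tree of each tube. This does not depend on $x$, and $\eta'(E)\le2^{3k}n$. A tube contributes to $f(S)$ only if $S$ splits it, in which case $\partial S$ contains an edge of its spanning tree. Since $q'-x=(q-x-y)+f$, we conclude that $|q'(S)-x(S)|\le\eta'(\partial S)$ for all $S$.
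\end{proof}

\begin{theorem}\label{thm:count}
If $I$ is $\beta$-spread and has a counting protocol of cost $C$, then $\Lambda(G)=O(n+C)$, where the constant depends only on $\beta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, it suffices to bound $\Gamma=\sum_kk\mu(k)$. Let $k_0\ge64$ be large enough for Lemma~\ref{lem:compress}. We first set aside three kinds of levels.
\begin{itemize}
\item The levels $k<k_0$ contribute $O(n)$, since $\mu(k)\le6n$.
\item The levels with $k^2\mu(k)<3n+2C$ contribute at most $\sum_k(3n+2C)/k=6n+4C$.
\item A level $k\ge2$ with $\mu(k/2)>4\mu(k)$ contributes less than half as much as level $k/2$. Together, these levels contribute at most $\Gamma/2$.
\end{itemize}
Divide the remaining levels into six classes according to $\log k$ modulo $6$. For a fixed class, start from the scheme of Lemma~\ref{lem:base} and apply Lemma~\ref{lem:compress} at the levels of the class in increasing order. This is possible because the cost never increases, and because successive levels $k<k'$ satisfy $3k\le k'/16$. The final cost is nonnegative, so the class contributes at most $256C$. Altogether, $\Gamma\le\Gamma/2+O(n+C)$.
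\end{proof}

\subsection{Constraints on the number of leaves}\label{sec:leaves}

To apply Theorem~\ref{thm:count}, we need many places where one leaf can be created or removed independently.

\begin{lemma}\label{lem:switch}
Let $H$ be a connected graph of maximum degree at most $\Delta$, and let $\varepsilon=1/(11(\Delta+1)^2)$. Suppose that $X\subseteq V(H)$ has at most $\varepsilon|V(H)|$ elements and that all other vertices have degree at least three. Then $H$ has spanning trees $T^0$ and $T^1$ such that $T^1$ has exactly one more leaf than $T^0$, and their symmetric difference consists of two adjacent edges with no end in $X$.
\end{lemma}

\begin{proof}
Let $X^+$ consist of $X$ and its neighbors, and let $W$ be a smallest nonempty connected set containing $X^+$.

Suppose first that $H-W$ has an edge, as happens when $X=\emptyset$. Let $W'\supseteq W$ be a maximal connected set such that $H-W'$ has an edge. By maximality, a vertex of $H-W'$ with a neighbor in $W'$ lies on all edges of $H-W'$. Let $x$ be such a vertex. Any other vertex of $H-W'$ has no neighbor outside $W'\cup\{x\}$, so it has at least two neighbors in $W'$ and also lies on all these edges. Hence $H-W'$ is a single edge $xy$.

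Let $x'\in W'$ be a neighbor of $y$; then $x'\notin X$. Take a spanning tree of $H[W']$ containing all edges of $H[W']$ at $x'$. Attach $x$ to it as a leaf, using the edge $xx'$ if it exists. In the resulting spanning tree of $H-y$, the vertex $x$ is a leaf and $x'$ has degree at least two. Adding $yx$ gives $T^0$, and adding $yx'$ gives $T^1$.

Now suppose that $H-W$ has no edge, so that $|W|\ge|V(H)|/(\Delta+1)$. Let $F$ be a spanning tree of $H[W]$. Its leaves lie in $X^+$, by the choice of $W$. Let $Y$ consist of $X^+$ and the vertices of degree at least three in $F$. Then $|Y|\le2|X^+|<|W|/5$, and $F-Y$ is a union of fewer than $|Y|$ paths. So $F-Y$ contains a path $p_1p_2p_3p_4p_5$, whose vertices have degree two in $F$. Let $y\notin\{p_2,p_4\}$ be a neighbor of $p_3$ in $H$.

If $y\in W$, then $p_2$ or $p_4$ could be removed from $W$. Hence $y\notin W$, and all its neighbors are in $W$. If one of them were outside the path, then $y$ could replace $\{p_1,p_2\}$ or $\{p_4,p_5\}$ in $W$. If they were exactly $p_1,p_3,p_5$, then $y$ could replace $\{p_2,p_4\}$. By symmetry, we may therefore assume that $y$ is adjacent to $p_2$. Obtain $T^1$ from $F$ by attaching all remaining vertices as leaves, with $y$ attached to $p_3$, and let $T^0=T^1-p_2p_3+p_2y$. The only vertex whose status as a leaf changes is $y$.
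\end{proof}

We can now prove result~\ref{N1}.

\begin{theorem}\label{thm:leaves}
Let $G$ have minimum degree at least three and maximum degree at most $\Delta$. There is a $\lambda$ such that every local model of range $\rho$ for the spanning trees with at least $\lambda$ leaves has size $\Omega(\Lambda(G))$, where the constant depends only on $\Delta$ and $\rho$. The statement remains true with ``exactly'' or ``at most'' in place of ``at least''.
\end{theorem}

\begin{proof}
Let $\varepsilon$ be as in Lemma~\ref{lem:switch}. For $v\in V$, let $r(v)$ be the least $r\ge1$ such that the sphere of radius $r$ around $v$ has at most $\varepsilon|B(v,r)|$ vertices. Scan the balls $B(v,r(v))$ by nondecreasing radius, and select each ball that is disjoint from those already selected. Apply Lemma~\ref{lem:switch} to the subgraph induced by each selected ball, with its outer sphere as $X$. Let $I$ contain, for each selected ball, the common end of the two exchanged edges.

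Every vertex $v$ is within distance $3r(v)$ of $I$. So if $B(v,s)$ has no terminal, then $r(v)>s/3$, and the choice of $r(v)$ gives $|B(v,s)|\ge(1-\varepsilon)^{-\lfloor s/3\rfloor}$. Also, $|B(v,s)|\ge2$ when $s\ge1$. Thus $I$ is $\beta$-spread for some $\beta$ depending only on $\Delta$.

Fix a spanning tree of the multigraph obtained by contracting the selected balls. For $z\in\{0,1\}^I$, let $T_z$ consist of its edges and of the tree $T^{z(v)}$ in the ball of each $v\in I$. The fixed edges meet the balls only in their outer spheres. Hence $T_z$ is a spanning tree of $G$ with $\lambda_0+z(I)$ leaves, where $\lambda_0$ does not depend on $z$. Put $\lambda=\lambda_0+\lfloor|I|/2\rfloor$.

Consider a local model, with graph $G'$, for the trees with at least $\lambda$ leaves or for those with exactly $\lambda$ leaves. We build a protocol as follows. Every vertex $v$ chooses a spanning tree of $G_v$, described by one bit per edge. It sends these bits, and $z(v)$ if $v\in I$, to all vertices within distance $\rho+1$. Every vertex then checks the constraints of the edges that have it as their site, for the union of $T_z$ and the chosen trees. The input $z$ is accepted if and only if $T_z$ extends to a feasible tree. So this is a counting protocol, and its cost is $O(|E(G')|)$. Since $n\le|E(G')|$, Theorem~\ref{thm:count} gives the bound. For ``at most'', exchange the roles of $T^0$ and $T^1$.
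\end{proof}

\subsection{Constraints on the diameter}\label{sec:diam}

A bound on the diameter can force many separate counts to cross the same cut. This gives result~\ref{N2}.

\begin{theorem}\label{thm:diam}
Let $G$ be the $N\times N$ grid, where $N=8h$ and $h\ge2$. For fixed $\rho$, every local model of range $\rho$ for the spanning trees of diameter at most $3N$ has size $\Omega(N^2\log N)$.
\end{theorem}

\begin{proof}
For $1\le i\le4h$, \emph{band} $i$ consists of the lower row $2i-1$ and the upper row $2i$. A \emph{comb} is a spanning tree that contains the first column, all vertical edges within bands, and one horizontal edge of each band between any two consecutive columns. This edge must be the lower one, except between columns $2j$ and $2j+1$, for $1\le j<4h$, where the upper one may be used instead. We call such a choice a \emph{detour}.

Root a comb at the first vertex of the lower row of band $2h$. If band $i$ has $a_i$ detours, then its deepest vertex has depth $2|i-2h|+N+2a_i$. Call the comb \emph{balanced} if $a_i=2h-|i-2h|$ for all $i$. All these depths are then $12h$, so the diameter is at most $3N$. If instead $a_{2h}=2h$ and some other band has more detours than in a balanced comb, then the diameter exceeds $3N$.

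Fix $j$ with $h\le j<3h$, and cut the grid between columns $2j+1$ and $2j+2$. In each of the $2h$ bands with $0<|i-2h|\le h$, the number of detours of a balanced comb to the left of the cut can take at least $h$ values. Choose a balanced comb for each of the resulting $h^{2h}$ combinations, using the same detours in all other bands, and extend each comb to a feasible tree.

Let $Q_j$ be the set of edges of the model whose sites lie in the $\rho$ columns on either side of the cut. Suppose that two of our feasible trees agree on $Q_j$. In some band, one of them has more detours on the left than the other. Take from this tree the edges with sites on the left, and from the other tree those with sites on the right. The result is a spanning tree whose intersection with $G$ is a comb of diameter greater than $3N$. It is feasible, because each constraint sees only edges on which it agrees with one fixed tree of the two. This contradiction shows that $|Q_j|\ge2h\log h$. There are $2h$ values of $j$, and each edge belongs to $O(\rho)$ of the sets $Q_j$.
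\end{proof}

\section{Positive results}\label{sec:upper}

We describe our models as circuits. A \emph{circuit on $G$} is a sequence of gates, each placed at a vertex. A gate is either a free bit, or tests whether at least a given number of its inputs are true. An input of a gate at $v$ is either the presence in the tree of an edge of $\partial v$, or the output of an earlier gate at $v$ or at a neighbor of $v$, possibly negated. Some gates are \emph{required}, and a spanning tree is \emph{accepted} if some choice of the free bits makes all of them true.

\begin{lemma}\label{lem:circuit}
The spanning trees accepted by a circuit on $G$ with $g$ gates have a local model of range one and size at most $m+5g$.
\end{lemma}

\begin{proof}
We use the gadget of~\cite[Section~5.3]{VCSS}. For a gate at $v$, add a cycle $vv_1v_3v_2$ through three new vertices. Let $v_1v_3$ and $v_2v_3$ depend on each other, with $\ell=u=1$. A feasible tree contains both, and so it contains exactly one of $vv_1$ and $vv_2$. These two edges represent the output and its negation.

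For a free bit they have no dependencies, and $\ell=u=0$. For a gate with threshold $\theta\ge1$, both depend on the set $X$ of edges that represent its inputs. The bounds are $[\theta,\max\{\theta,|X|\}]$ for $vv_1$ and $[0,\theta-1]$ for $vv_2$, which forces the correct output. For a required gate, we also add a pendant edge at $v$ that depends on $vv_1$, with $\ell=u=1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every connected graph $G$ and all $\lambda_1\le\lambda_2$, the spanning trees with at least $\lambda_1$ and at most $\lambda_2$ leaves have a local model of range one and size $m+O(\Lambda(G))$.
\end{theorem}

\begin{proof}
One gate at each vertex tests whether its degree in the tree is at least two. It remains to add $n$ bits, one per vertex, with $O(\Lambda(G))$ gates of fan-in at most two.

We proceed in rounds, one for each level $k$; write $r=2^k$. Before round $k$, the vertices are partitioned into groups of size at most $2r^2$, all but at most one of which have size at least $r^2$. The sum of the bits of each group is available in binary at some vertex, its \emph{holder}. To reach this state for $k=1$, walk around a spanning tree of $G$ and add the bits in groups of four, using $O(n)$ gates.

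Suppose that at least two groups remain before round $k$. Their number is then at most $2n/r^2$. Joining the holders to the subtree of Lemma~\ref{lem:cover}, we get a tree with at most $3\mu(k)+2n/r$ edges that contains all of them. Walk around this tree with a running sum, and add the sum of each group when its holder is first met. As soon as the collected groups have at least $r^4$ vertices, merge them into a group held at the current vertex, and restart the running sum. Any groups left at the end are merged too. The new groups have size at most $r^4+2r^2\le2r^4$, as required for round $2k$.

All numbers in round $k$ have $O(k)$ bits, so each step of the walk and each addition takes $O(k)$ gates. The total number of gates is
\[
O\Bigl(n+\sum_kk\bigl(\mu(k)+n/2^k\bigr)\Bigr)=O(\Lambda(G)).
\]
When one group remains, $O(\log n)$ gates at its holder compare the sum with $\lambda_1$ and $\lambda_2$. Now apply Lemma~\ref{lem:circuit}.
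\end{proof}

\begin{theorem}\label{thm:diamupper}
For every connected graph $G$ and every $d\ge2$, the spanning trees of diameter at most $d$ have a local model of range one and size $O(m\log d)$.
\end{theorem}

\begin{proof}
Using free bits, give each vertex a label in $\{0,\dots,\lfloor d/2\rfloor\}$. Require that every vertex have at most one neighbor in the tree whose label is not larger than its own. If $d$ is even, require also that neighbors in the tree have distinct labels. These tests take $O(m\log d)$ gates.

If they succeed, then along any path of the tree the labels first strictly decrease and then strictly increase. In between there is at most one edge with equal labels, and there is none if $d$ is even. So the path has length at most $d$. Conversely, if the diameter is odd and equal to $d$, label each vertex by its distance to the nearer end of the central edge. For any other tree of diameter at most $d$, use the distance to a central vertex.
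\end{proof}

\section{Consequences for graphs and networks}\label{sec:cons}

By Lemma~\ref{lem:cover}, $\Lambda(G)$ always lies between $n-1$ and $O(n\log n)$. Tori exhibit the whole range.

\begin{corollary}
For $3\le p\le q$ and fixed range $\rho\ge1$, the smallest local model of a bound on the number of leaves in $C_p\times C_q$ has size $\Theta(pq+q\log q)$, for the hardest value of the bound.
\end{corollary}

\begin{proof}
The radius is at most $q$. For $1\le r\le q$ we have $\gamma_r\ge q/(2r+1)$ and $\gamma_r=O(pq/r^2+q/r)$. Thus $\Lambda=\Theta(pq+q\log q)$, and Theorems~\ref{thm:leaves} and~\ref{thm:upper} apply.
\end{proof}

For the square grid, likewise, $\gamma_r=O(n/r^2)$ up to the radius. So all bounds on the number of leaves have local models of size $O(n)$, whereas the bound on the diameter in Theorem~\ref{thm:diam} needs size $\Theta(n\log n)$.

\begin{corollary}\label{cor:majority}
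Let every vertex of a connected graph $G$ hold a bit. The least cost of a protocol that accepts exactly the inputs with at least $\lfloor n/2\rfloor$ ones is $\Theta(\Lambda(G))$, with absolute constants.
\end{corollary}

\begin{proof}
For the upper bound, take the adding circuit of Theorem~\ref{thm:upper}, and label each edge with the values of the wires that cross it.

Conversely, consider such a protocol of cost $C$. For every nonempty proper subset $S$ of $V$, there are two inputs with $\lfloor n/2\rfloor$ ones that have different numbers of ones in $S$. By Lemma~\ref{lem:splice}, applied to the scheme of Lemma~\ref{lem:base}, their labelings differ on $\partial S$. The edges with at least two labels therefore form a connected spanning subgraph, and $C\ge n-1$. Theorem~\ref{thm:count} with $I=V$ completes the proof.
\end{proof}

A two-party argument can force at most $\log(1+|S|)$ bits across $\partial S$, since it is enough to announce the number of ones in $S$. On the following graphs, $O(n)$ bits meet all these requirements at once, and yet a majority cannot be certified with $O(n)$ bits.

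\begin{theorem}\label{thm:cuts}
There are arbitrarily large graphs with $m=O(n)$ and $\Lambda(G)=\Omega(n\log\log n)$ in which $|\partial S|=\Omega(\log(1+|S|))$ whenever $1\le|S|\le n/2$.
\end{theorem}

\begin{proof}
Let $P_0$ be an edge, with its ends as \emph{poles}. A \emph{chain} of $P_{j-1}$ is a series composition of $2^{2^j}$ copies of $P_{j-1}$, and $P_j$ is the parallel composition of two such chains. The poles of $P_j$ are at distance $d_j=2^{2^{j+1}-2}$ and are joined by $2^j$ edge-disjoint paths, and $P_j$ has $2^jd_j$ edges. Let $G=P_J$. This is a simple series-parallel graph, so $m=\Theta(n)$, and $J=\Theta(\log\log n)$.

Let $j$ be least with $|\partial S|<2^j$. If $j\le J$, then the poles of all copies of $P_j$ lie on the same side of the cut. The other side is contained in fewer than $2^j$ of these copies, so $|S|\le4^jd_j=2^{O(2^j)}$. If $j>J$, then $|S|\le n=2^{O(2^j)}$ as well. This proves the bound on $|\partial S|$.

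Now let $2\le j<J$ and $d_j\le r\le d_{j+1}/12$. There are $m/(2^jd_{j+1})$ chains of $P_j$. In each of them we can select at least $d_{j+1}/(6r)$ poles of copies of $P_j$ that are more than $2r$ away from each other and from the ends of the chain. A ball of radius $r$ contains at most one selected vertex, so $\gamma_r-1=\Omega(m/(2^jr))$. The sum over these values of $r$ is $\Omega(m)$. Summing over $j$ gives $\Lambda(G)=\Omega(mJ)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both global constraints named in~\cite{VCSS} have local models. For the number of leaves, we found the optimal size, up to a constant factor and for the hardest bound, on every connected graph of bounded maximum degree and minimum degree at least three. For the diameter, we have matching bounds only on square grids.

\begin{question}
Which parameter of $G$ determines the size of the smallest local model for a bound on the diameter? Is this size linear on expanders of bounded degree?
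\end{question}

Our gadgets, like those of~\cite{VCSS}, are attached at single vertices. If new edges could join the gadgets of adjacent vertices, then the requirement that the solution be a tree would provide a further global test, and our proof would no longer apply.

\begin{question}
Does Theorem~\ref{thm:leaves} hold when gadgets at adjacent vertices may be joined by edges?
\end{question}

Finally, the construction of Theorem~\ref{thm:upper} has a few large gadgets even when its total size is linear.

\begin{question}
On which graphs of bounded degree do bounds on the number of leaves have local models in which every gadget has constant size?
\end{question}

\end{document}
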